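# A Short Proof that Small Cumulative Regret Forces Large Simple Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stochastic multi-armed bandits and the trade-off between cumulative and simple regrets discovered by Bubeck, Munos and Stoltz. If an allocation strategy has cumulative regret $O(\psi(n))$ on every Bernoulli problem, then on every set of at least three distinct Bernoulli distributions with means less than 1, suitably ordered, its simple regret is at least $(\Delta/2)\,e^{-D\psi(n)}$. We give a proof of a few lines, with the same leading constant and for all $n$. It compares two orderings with one auxiliary problem, in which a single arm gives rewards, and uses no tool other than Jensen's inequality. It also avoids an invalid conditioning step in the original argument.

## 1 Introduction and motivation

A forecaster facing $K$ arms can be judged by the rewards collected while playing, through the cumulative regret, or by the quality of a final recommendation, through the simple regret. These criteria conflict: the first discourages pulling arms that look bad, and the second requires making sure that they are bad. The main theorem of Bubeck et al. (2008, Theorem 4; 2011, Theorem 1) quantifies the conflict. It implies, for instance, that a logarithmic cumulative regret allows at best a polynomial decrease of the simple regret.

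The strength of this theorem is that the set of distributions is prescribed, and only their order may be chosen. The bound thus holds even if the recommendation is made with knowledge of the set. The only earlier proof of this statement that we know of is the original one, which has six steps in its 2011 version. It averages over the $K!$ orderings and attaches two auxiliary problems to each. It then conditions twice, bounds the two resulting probabilities separately, and ends by grouping the permutations in pairs.

Related trade-offs have been obtained since. Lattimore and Szepesvári (2020, Chapter 33) treat strategies with asymptotically optimal cumulative regret. Zhong et al. (2021, Section 5) give non-asymptotic bounds for the worst case over a class of problems. Neither statement is confined to the orderings of a prescribed set.

The usual short route to bandit lower bounds controls the Kullback–Leibler divergence between the laws of the observations in two problems (see Garivier et al., 2019). It does not give the theorem when applied directly to two orderings. If they place the best arm differently, they differ on an arm that a good strategy pulls almost all the time, and the divergence is of order $n$ instead of $\psi(n)$.

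The ingredients of our proof are known. Setting arms to zero, exchanging the best arm with a bad one, and applying Jensen's inequality are ideas of Bubeck et al., who relate their likelihood computation to Mannor and Tsitsiklis (2004). Adding the risks of two problems is Le Cam's two-point method (see Tsybakov, 2009, Chapter 2). Comparing several problems with a common reference is also classical: see Auer et al. (2002b) or, for orderings of a fixed set in the fixed-confidence setting, Aronow et al. (2026). Our contribution is to observe that a single auxiliary problem bounds the likelihoods of both orderings from below, history by history, *with the same weight*. The two simple regrets can then be added before any expectation is taken, and the rest of the original argument is no longer needed.

**Structure of the paper:** Section 2 fixes the notation. Section 3.1 states and proves the theorem, and Section 3.2 compares the proof with the original one. Appendix A, which the proof does not use, shows that two conventions in the statement are unavoidable.

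## 2 Problem setup, notation

A Bernoulli problem is a vector $p=(p_1,\dots,p_K)\in[0,1]^K$, and $p^*$ denotes its largest component. At round $t$, the forecaster draws an arm $I_t$ from a distribution $\varphi_t=(\varphi_{j,t})_{j\le K}$ that depends on the previous rounds. The reward $Y_t$ is then drawn from the Bernoulli distribution with parameter $p_{I_t}$. The sequence $(\varphi_t)$ is the allocation strategy. A history $w=(i_1,y_1,\dots,i_n,y_n)$ therefore has probability

$$
\mathbb P_p(w)=\prod_{t=1}^n \varphi_{i_t,t}(i_1,y_1,\dots,i_{t-1},y_{t-1})\;\;p_{i_t}^{\,y_t}\,(1-p_{i_t})^{1-y_t},
\tag{1}
$$

where $0^0=1$. We write $\mathbb E_p$ for the associated expectation.

After round $n$, the forecaster recommends a distribution $\Phi_n=(\Phi_{j,n})_{j\le K}$ over the arms. It is a function of the history and is called the policy. The cumulative and simple regrets in problem $p$ are

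$$
R_n^p=\sum_{t=1}^n\bigl(p^*-p_{I_t}\bigr)
\qquad\text{and}\qquad
r_n^p=\sum_{j=1}^K\bigl(p^*-p_j\bigr)\,\Phi_{j,n}.
$$

Both are nonnegative functions of the history. We drop their superscript under $\mathbb E_p$.

**Goal:** We want to turn upper bounds on $\mathbb E_pR_n$ into a lower bound on $\mathbb E_p r_n$ for some ordering $p$ of given parameters $\mu_1,\dots,\mu_K$.

## 3 From cumulative to simple regrets

### 3.1 One auxiliary problem is enough...

**Theorem 1 (Main theorem; Bubeck et al., 2008, 2011)** *Let $K\ge3$. Suppose that an allocation strategy $(\varphi_t)$ and a function $\psi:\{1,2,\dots\}\to\mathbb R$ have the following property:*

> *each Bernoulli problem $p$ admits a constant $C_p\ge0$ such that $\mathbb E_pR_n\le C_p\,\psi(n)$ for all $n$.*

*Let $1>\mu_1>\mu_2\ge\dots\ge\mu_K\ge0$ with $\mu_2>0$, and let $\Delta=\mu_1-\mu_2$ be the smallest positive gap. Then*

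> *there is a constant $D\ge0$ such that, for every policy and every $n\ge1$, some ordering $p$ of $\mu_1,\dots,\mu_K$ satisfies*
> $$\mathbb E_p r_n\ \ge\ \frac{\Delta}{2}\,e^{-D\psi(n)}.$$

Every set of $K\ge3$ distinct parameters less than 1 meets these conditions, and ties among the suboptimal arms are allowed as well. The condition $\mu_1<1$ is implicit in the proof of 2008 and explicit in the statement of 2011. As in both versions of the original proof, the ordering may depend on $n$. Appendix A shows that the theorem is false without either convention.

**Proof:** Consider two orderings $a$ and $b$, which differ by an exchange of arms 1 and 3, and an auxiliary problem $z$:

$$
a=(\mu_1,\mu_2,\mu_3,\mu_4,\dots,\mu_K),\qquad
b=(\mu_3,\mu_2,\mu_1,\mu_4,\dots,\mu_K),\qquad
z=(0,\mu_2,0,\dots,0).
$$

Let $N$ be the number of rounds $t\le n$ with $I_t\ne2$. Then $R_n^z=\mu_2N$, so that $\mathbb E_zN\le C_z\,\psi(n)/\mu_2$.

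Every history $w$ satisfies

$$
\min\bigl\{\mathbb P_a(w),\,\mathbb P_b(w)\bigr\}\ \ge\ (1-\mu_1)^{N(w)}\;\mathbb P_z(w).
\tag{2}
$$

Indeed, if an arm other than 2 gives a reward 1 in $w$, the right-hand side is zero. Otherwise, the three products (1) differ only in $N(w)$ factors $1-p_{i_t}$, which equal 1 for $z$ and are at least $1-\mu_1$ for $a$ and $b$.

The best arms of $a$ and $b$ are 1 and 3, so every history also satisfies

$$
r_n^a+r_n^b\ \ge\ \Delta\,(1-\Phi_{1,n})+\Delta\,(1-\Phi_{3,n})\ \ge\ \Delta.
\tag{3}
$$

By (2), (3) and Jensen's inequality, in this order,

$$
\mathbb E_ar_n+\mathbb E_br_n
\ \ge\ \mathbb E_z\Bigl[(1-\mu_1)^N\bigl(r_n^a+r_n^b\bigr)\Bigr]
\ \ge\ \Delta\;\mathbb E_z\bigl[(1-\mu_1)^N\bigr]
\ \ge\ \Delta\,(1-\mu_1)^{\mathbb E_zN}.
\tag{4}
$$

The right-hand side is at least $\Delta\,e^{-D\psi(n)}$, where $D=\dfrac{C_z}{\mu_2}\ln\dfrac1{1-\mu_1}$. One of the two terms on the left is at least half of this. ■

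The forecaster may also use a private random seed, shared by the allocation strategy and the policy. In that case (2) and (3) hold for each value of the seed, and integrating over it gives (4) again.

### 3.2 ... and no conditioning is needed

The original proof bounds the simple regret of each ordering by a product of three terms: an error probability in an auxiliary problem, and the probabilities that two given arms yield only zeros. Each term then needs an argument of its own.

The factorization is obtained by conditioning (Bubeck et al., 2011, Step 2 of the proof of Theorem 1). Let $A$ be the event that arm 1 has given no reward 1 up to round $n$, and let $a'=(0,\mu_2,\dots,\mu_K)$. The step uses the identity

$$
\mathbb E_a\bigl[1-\Phi_{1,n}\bigm|A\bigr]=\mathbb E_{a'}\bigl[1-\Phi_{1,n}\bigr].
$$

This identity can fail when the number of pulls of arm 1 is random, because conditioning on $A$ favors histories with few such pulls. For example, take $n=1$, draw $I_1$ uniformly from $\{1,2\}$, and recommend the other of these two arms. The right-hand side is $1/2$, while the left-hand side is $(1-\mu_1)/(2-\mu_1)<1/2$.

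In (4) there is nothing to factorize. Since (3) holds for every history, the correlation between the recommendation and the number of pulls plays no role. Inequality (3) also replaces the averaging and pairing of permutations, and (2) replaces the two successive changes of problem.

The shorter argument gives slightly more. It uses the assumption on the cumulative regret for the single problem $z$, and its constant $D$ does not depend on $\mu_3,\dots,\mu_K$. It covers the case $\mu_2=\dots=\mu_K>0$, which the original proof excludes because it divides by $\mu_2-\mu_K$. Finally, substituting $N\le n$ in (4) shows that every forecaster satisfies

$$
\max\bigl\{\mathbb E_ar_n,\ \mathbb E_br_n\bigr\}\ \ge\ \frac\Delta2\,(1-\mu_1)^n .
$$

This is Theorem 6 of Bubeck et al. (2008), without its additional factor $(1-\mu_K)^n$.

## 4 Conclusion and open problems

The trade-off between cumulative and simple regrets follows from two pointwise inequalities and convexity. The proof also shows the role of the three arms: one attracts the pulls in the auxiliary problem, while the other two are exchanged. We have not tried to optimize $D$, and its best value for a given set of distributions is not determined here.

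## A The two conventions in the statement

### A.1 The ordering must be allowed to depend on $n$

Whatever the allocation strategy, consider the policy that recommends arm $1+(n\bmod K)$ at round $n$. In any fixed problem, its simple regret vanishes at least once every $K$ rounds. Hence no fixed ordering satisfies a positive lower bound for all large $n$. Our proof does show that one of the two fixed orderings $a$ and $b$ satisfies the bound for infinitely many $n$.

### A.2 The parameter 1 must be excluded

**Proposition 2** *For every $K\ge3$, there is a forecaster that satisfies the assumption of Theorem 1 with $\psi(n)=1+\ln n$ and has the following property. Whenever $1=\mu_1>\mu_2\ge\dots\ge\mu_K\ge0$ and $\mu_2>0$, every ordering $p$ satisfies*

$$
\mathbb E_pr_n\le K\mu_2^{\,n/K-1}\qquad\text{for all } n\ge1 .
$$

This bound decreases exponentially, whereas $e^{-D\psi(n)}$ decreases only polynomially. The conclusion of Theorem 1 therefore fails for every $D$.

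**Proof:** In a first phase, the forecaster pulls arm 1 until it gives a zero, then arm 2 until it gives a zero, and so on. If arm $K$ gives a zero, a second phase begins, in which the strategy UCB1 is run from scratch. The recommended arm is always the last one pulled.

Fix any problem $p$. In the first phase, a suboptimal arm $j$ is pulled at most $1/(1-p_j)$ times in expectation, and each pull costs $p^*-p_j\le1-p_j$. This phase thus contributes at most $K$ to $\mathbb E_pR_n$. The second phase contributes at most the expected regret of UCB1 over $n$ rounds. By Auer et al. (2002a, Theorem 1), this is at most

$$
\sum_{j:\,p_j<p^*}\left(\frac{8\ln n}{p^*-p_j}+\Bigl(1+\frac{\pi^2}{3}\Bigr)(p^*-p_j)\right).
$$

The assumption of Theorem 1 follows, with $\psi(n)=1+\ln n$.

Now let $p$ be an ordering of $\mu_1,\dots,\mu_K$ with $\mu_1=1$. The first phase never ends, and the best arm is never left once it is reached. Hence $r_n>0$ only if the first $n$ pulls all went to suboptimal arms. In that case one of these arms was pulled at least $m=\lceil n/K\rceil$ times, so its first $m-1$ rewards were equal to 1. By the union bound, this has probability at most $K\mu_2^{\,m-1}\le K\mu_2^{\,n/K-1}$. Since $r_n\le1$, the claim follows. ■
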